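\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{Approximating the diagonal of a Hessian from noisy values: when coordinate directions should not be used, and what to use instead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The diagonal of an $n\times n$ Hessian is usually approximated by sampling along the coordinate axes. We show that this wastes a factor of order $n$ in the number of evaluations when the values carry independent noise and the sample points may fill a box. From Behrend's progression-free sets we build sample sets of $n^{1+o(1)}$ points on which the centered simplex Hessian diagonal is second-order accurate. As $n\to\infty$, each of its entries has, up to a factor $1+\epsilon$, the least variance that a linear formula exact on quadratics could reach by spending all the evaluations on that entry alone. For Gaussian noise, budgets of at least $n^{1+o(1)}$ evaluations, and fourth derivatives bounded in an $\ell_q$ sense with $2\le q\le\infty$, we also determine the minimax entrywise error over all adaptive methods, up to a factor depending on $q$. Sampling along the axes attains this order exactly when $q\leq4$.
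\end{abstract}

\noindent{\bf Keywords:} centered simplex Hessian diagonal; derivative-free optimization; noisy function values; optimal design; progression-free sets.

\section{Introduction}
Model-based methods in derivative-free optimization replace derivatives by approximations computed from function values \cite{AH,CSV}. A full quadratic model in $\R^n$ needs $(n+1)(n+2)/2$ values. A cheaper option is to keep only the gradient and the diagonal of the Hessian, both of which can be estimated from the points $x^0$ and $x^0\pm s^t$ \cite{CT}.

Jarry-Bolduc \cite{JB} gave a formula for the diagonal over an arbitrary matrix of directions $S$, the \emph{centered simplex Hessian diagonal} (CSHD), and asked which $S$ should be used. For most matrices, the off-diagonal entries of the Hessian cause an error that remains when the sample set shrinks. He showed that this error disappears when $S$ is \emph{lonely}, meaning that each direction moves a single coordinate, and he recommended such matrices.

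Function values are often noisy, and then a lonely matrix has a drawback: each evaluation away from $x^0$ informs only one of the $n$ entries. For gradients, the classical remedy is to move all coordinates at once, following the rows of a Hadamard matrix \cite{PB}. For the diagonal of the Hessian, doing so brings in the $n(n-1)/2$ off-diagonal entries, which have to be cancelled exactly.

Existing sample sets deal with this in different ways. Second-order response surface designs \cite{BW} estimate the off-diagonal entries, and so use order $n^2$ points. Definitive screening designs \cite{JN} use $2n+1$ points, but their estimates of the diagonal are biased by the off-diagonal entries. Random directions \cite{Spall,YC} turn this bias into a variance that persists even with exact values. Regular three-level fractions of strength three, which correspond to caps in finite geometries \cite{Bose}, do cancel the off-diagonal entries. Known caps \cite{Edel} give about $n^{1.38}$ points, and by \cite{EG} this construction cannot go below order $n^{1.08}$.

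In this paper we show that $n^{1+o(1)}$ points are enough to cancel the off-diagonal entries and to average the noise optimally. The exponent $1$ cannot be lowered, since $n$ numbers are to be determined. Let $N$ be the number of evaluations and $\sigma^2$ the variance of the noise. The results are as follows.
\begin{enumerate}[(1)]
\item Consider linear formulae that are exact on quadratics and sample in a box of half-width $h$. Every entry has variance at least $16\sigma^2/(Nh^4)$, and for lonely directions the average variance is at least $4n\sigma^2/(Nh^4)$. For fixed $\epsilon>0$ and large $n$, we construct $S$ with $N\leq ne^{\mathcal O(\sqrt{\log n})}$ for which every entry of the CSHD has variance at most $(1+\epsilon)16\sigma^2/(Nh^4)$ (Theorem \ref{thm:main}).
\item Let the noise be Gaussian, let the third derivative of $\nabla f$ be bounded by $L$ in the $\ell_q$ norm, $2\le q\le\infty$, and let $N\geq ne^{C\sqrt{\log n}}$. Over all adaptive methods, the minimax entrywise mean squared error has order
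\[
L\sigma\, n^{2/\max\{q,4\}}/\sqrt N ,
\]
with constants depending on $q$. Over methods that sample on the axes, it has order $L\sigma\sqrt{n/N}$ (Theorem \ref{thm:minimax}). So the recommendation of \cite{JB} is right in its Euclidean setting and up to $q=4$, and fails for every $q>4$.
\item For cosine sample sets, the factor $n^{o(1)}$ is unavoidable (Proposition \ref{prop:roth}). A different construction in the box makes the variance decay exponentially in $N/n$, up to $N$ of order $n\log n$ (Theorem \ref{thm:exp}).
\end{enumerate}

Several ingredients come from elsewhere. Assigning a frequency to each variable is standard in frequency-domain simulation \cite{SC} and in extremum seeking \cite{GKN}, where the frequencies are chosen to separate all entries of the Hessian. Separating only the diagonal amounts to avoiding three-term progressions, which we do by Behrend's construction \cite{Behrend}. Progression-free sets also serve to isolate diagonal terms in fast matrix multiplication \cite{CW}. Section \ref{sec:minimax} uses random shifts as in \cite{CP} and the two-point method for lower bounds \cite{Tsy}. Theorem \ref{thm:exp} uses interpolation in one parameter shared by all factors of a tensor power, an idea of Bini \cite{Bini}.

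The paper is organized as follows. Section \ref{sec:prel} contains the definitions and two elementary lower bounds. Section \ref{sec:main} constructs the sample set and proves its error bound. Section \ref{sec:minimax} determines when lonely matrices are optimal. Section \ref{sec:small} considers smaller sample sets, Section \ref{sec:ex} gives examples, and Section \ref{sec:conc} states what remains open.

\section{Preliminaries}\label{sec:prel}
We write $\|\cdot\|_q$ for the $\ell_q$ norm, $e_i$ for the coordinate vectors, $\one$ for a vector of ones and $\diag[H]$ for the vector of diagonal entries of $H$. The symbol $\odot$ denotes the entrywise product, $A^\dagger$ the Moore--Penrose pseudoinverse, and $D^mf(x)$ the $m$th derivative as a multilinear map. The imaginary unit is $\ii$. In proofs we take the point of interest $x^0$ to be $0$.

An evaluation at $x$ returns $\tilde f(x)=f(x)+\xi$. The errors $\xi$ of different evaluations are independent, with mean $0$ and variance $\sigma^2$. A point may be listed several times, and each occurrence counts as a separate evaluation.

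\begin{df}[Consistent formula]
A \emph{linear formula} with $N$ evaluations consists of steps $v^1,\dots,v^N\in\R^n$ and real weights $w_{it}$. It estimates $\partial_i^2f(x^0)$ by
\[
d_i=\sum_{t=1}^N w_{it}\tilde f(x^0+v^t),\qquad\text{so that}\qquad \Var d_i=\sigma^2\sum_{t=1}^N w_{it}^2 .
\]
It is \emph{consistent} if, without noise, $d_i=\partial_i^2f(x^0)$ for all $i$ and all polynomials $f$ of degree at most two. It is \emph{lonely} if every $v^t$ has at most one nonzero entry.
\end{df}

By Taylor's theorem, consistency holds exactly when the noise-free formula with steps $\delta v^t$ and weights $w_{it}/\delta^2$ converges to the diagonal, for every smooth $f$, as $\delta\to0$.

\begin{df}[CSHD \cite{JB}]
Let $S=[s_{it}]\in\R^{n\times k}$ have columns $s^1,\dots,s^k$, and put $W=S\odot S$. Let $\varepsilon_f(x^0;S)\in\R^k$ have entries $f(x^0+s^t)+f(x^0-s^t)-2f(x^0)$. The CSHD of $f$ at $x^0$ over $S$ is
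\[
\diag\left[\nabla_c^2f(x^0;S)\right]=(W^\top)^\dagger\varepsilon_f(x^0;S).
\]
\end{df}

The CSHD is a linear formula with $N=2k+1$, the point $x^0$ being evaluated once. The next lemma gives the benchmarks for its variance. The first part is the classical Chebyshev bound of optimal design \cite{KW}.

\begin{lem}\label{lem:lower}
Consider a consistent formula with $\|v^t\|_\infty\leq h$ for all $t$. Then
\[
\Var d_i\geq\frac{16\sigma^2}{Nh^4}\quad\text{for every }i.
\]
If the formula is lonely, then $\frac1n\sum_i\Var d_i\geq 4n\sigma^2/(Nh^4)$.
\end{lem}
\begin{proof}
The function $x_i^2-h^2/2$ has absolute value at most $h^2/2$ at every sample point. Consistency and the Cauchy--Schwarz inequality give $4\leq(Nh^4/4)\sum_tw_{it}^2$, which is the first bound.

Let $N_i$ be the number of steps with $v_i^t\neq0$. The function $x_i^2$ gives in the same way $4\leq N_ih^4\sum_tw_{it}^2$. For a lonely formula $\sum_iN_i\leq N$, and hence $\sum_i1/N_i\geq n^2/N$.
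\end{proof}

The proof of the first bound involves only the $i$th row of weights. So that bound applies even to a formula designed for a single entry.

\section{An optimal sample set and its error bound}\label{sec:main}
The error bound in \cite{JB} adds up the absolute values of the off-diagonal contributions of the directions. For a lonely matrix each contribution is zero, but it is enough that they cancel.

\begin{lem}\label{lem:crit}
Suppose that $W=S\odot S$ has full row rank. The CSHD over $S$ is consistent if and only if
\begin{equation}\label{eq:crit}
\sum_{t=1}^k s_{it}^2s_{jt}s_{lt}=0\qquad\text{for all $i$ and all $j\neq l$.}
\end{equation}
\end{lem}
\begin{proof}
Let $c^{jl}\in\R^k$ have entries $s_{jt}s_{lt}$. For a quadratic $f$ with Hessian $H$,
\[
\varepsilon_f(0;S)=W^\top\diag[H]+2\sum_{j<l}H_{jl}c^{jl}.
\]
Since $(W^\top)^\dagger=(WW^\top)^{-1}W$, the CSHD equals $\diag[H]$ for every $H$ if and only if $Wc^{jl}=0$ for all $j<l$.
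\end{proof}

Each equation in \eqref{eq:crit} involves at most three rows of $S$. We therefore look for rows of which any three behave like independent random variables. The following form of Behrend's construction \cite{Behrend} supplies them.

\begin{lem}\label{lem:behrend}
For each integer $R\geq2$ there is $C_R$ with the following property. For every $n\geq3$ there are integers $a_1,\dots,a_n$ and $1\le k\leq ne^{C_R\sqrt{\log n}}$ such that, for distinct $i,j,l$ and integers with $|r_1|+|r_2|+|r_3|\leq R$,
\begin{equation}\label{eq:free}
r_1a_i+r_2a_j+r_3a_l\equiv0\pmod k\quad\Longrightarrow\quad r_1=r_2=r_3=0.
\end{equation}
In particular, the $a_i$ are distinct modulo $k$, and $k\geq n$.
\end{lem}
\begin{proof}
Put $d=\lceil\sqrt{\log n}\rceil+2$ and $M=\lceil(dn)^{1/(d-2)}\rceil\geq2$. On $\{0,\dots,M-1\}^d$ the squared Euclidean norm takes at most $dM^2$ values. Hence some sphere contains at least $M^{d-2}/d\geq n$ of these vectors. Choose distinct $u^1,\dots,u^n$ among them, and set
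\[
b=RM,\qquad a_i=1+\sum_{m=1}^du^i_mb^m,\qquad k=b^{d+1}.
\]
Then $k\leq(2R)^{d+1}(dn)^{1+3/(d-2)}\leq ne^{C_R\sqrt{\log n}}$ for a suitable $C_R$.

The sum in \eqref{eq:free} equals $\sum_{m=0}^dc_mb^m$, where $c_0=r_1+r_2+r_3$ and $c_m=r_1u^i_m+r_2u^j_m+r_3u^l_m$ for $m\geq1$. All the $c_m$ satisfy $|c_m|<b$. If the sum is divisible by $b^{d+1}$, then reducing modulo $b,b^2,\dots,b^{d+1}$ in turn shows that every $c_m$ is zero. Thus $(r_1,r_2,r_3)$ is an affine relation among three distinct points of a sphere. Such points are not collinear, so the relation is trivial.
\end{proof}

\begin{thm}[Error bound and variance]\label{thm:main}
For every $\epsilon\in(0,1)$ there are $C$ and $n_0$ such that, for all $n\geq n_0$, there is a matrix $S\in[-1,1]^{n\times k}$ with
\[
N=2k+1\leq ne^{C\sqrt{\log n}}
\]
that has the following properties for every $h>0$.
\begin{enumerate}[(i)]
\item The CSHD over $hS$ is consistent. If $f$ is $\mathcal C^4$ near the box $x^0+[-h,h]^n$ and $|D^4f(x)[v,v,v,v]|\leq L\|v\|_\infty^4$ for all $x$ in the box and all $v$, then without noise
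\[
\left\|\diag\left[\nabla_c^2f(x^0;hS)\right]-\diag[\nabla^2f(x^0)]\right\|_2\leq\frac{L}{5}h^2 .
\]
\item With noise, every entry of the CSHD over $hS$ has variance at most
\[
(1+\epsilon)\frac{16\sigma^2}{Nh^4}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
\emph{The matrix.} Let $g$ be the $2\pi$-periodic function that equals $1$ on $(-\pi/4,\pi/4)$, equals $-1$ on $(3\pi/4,5\pi/4)$, and vanishes on the rest of a period. Let $p$ be its Fej\'er mean of degree $D$. Then $p$ is a real trigonometric polynomial with $|p|\leq1$ and $p(\theta+\pi)=-p(\theta)$. Write $\langle\cdot\rangle$ for the mean over a period, and put
\[
\mu=\langle p^2\rangle,\qquad\nu=\langle p^4\rangle-\mu^2 .
\]
As $D\to\infty$, the polynomial $p$ stays bounded and tends to $g$ in $L^2$. So $\mu\to1/2$ and $\nu\to1/4$. Fix $D$, depending only on $\epsilon$, such that $\mu\geq1/3$ and $\nu\geq1/(4+4\epsilon/3)$. In particular $\nu\ge3/16$. Apply Lemma \ref{lem:behrend} with $R=4D$, and define
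\[
s_{it}=p(2\pi a_it/k),\qquad 1\leq i\leq n,\quad1\leq t\leq k.
\]

\emph{Its moments.} Let $i,j,l$ be distinct, and let $\alpha,\beta,\gamma\geq0$ be integers with sum at most $4$. Expanding $p^\alpha$, $p^\beta$ and $p^\gamma$ writes $s_{it}^\alpha s_{jt}^\beta s_{lt}^\gamma$ as a combination of the terms
\[
\exp\big(2\pi\ii(r_1a_i+r_2a_j+r_3a_l)t/k\big),\qquad|r_1|+|r_2|+|r_3|\leq4D.
\]
By \eqref{eq:free}, only the term with $r_1=r_2=r_3=0$ survives the sum over $t$. Therefore
\[
\frac1k\sum_{t=1}^ks_{it}^\alpha s_{jt}^\beta s_{lt}^\gamma=\langle p^\alpha\rangle\langle p^\beta\rangle\langle p^\gamma\rangle .
\]
In each product in \eqref{eq:crit}, some row occurs exactly to the first power. Since $\langle p\rangle=0$, condition \eqref{eq:crit} holds. We also obtain
\[
WW^\top=k(\nu\Id_n+\mu^2\one\one^\top),\qquad W\one=k\mu\one .
\]
So $W$ has full row rank, and Lemma \ref{lem:crit} gives consistency. The matrix $B=(W^\top)^\dagger$ satisfies $BB^\top=(WW^\top)^{-1}$. Hence, with $\|B\|$ the spectral norm,
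\begin{equation}\label{eq:B}
\|B\|^2\leq\frac1{k\nu},\qquad B\one=\frac{\mu}{\nu+n\mu^2}\one .
\end{equation}
The CSHD over $hS$ is $h^{-2}B\,\varepsilon_f(0;hS)$.

\emph{The error bound.} By Taylor's theorem, entry $t$ of $\varepsilon_f(0;hS)$ differs from $h^2(s^t)^\top\nabla^2f(0)s^t$ by at most $Lh^4/12$. By consistency and \eqref{eq:B}, the error in (i) is at most
\[
h^{-2}\|B\|\sqrt k\,\frac{Lh^4}{12}\leq\frac{Lh^2}{12\sqrt\nu}\leq\frac{Lh^2}5 .
\]

\emph{The variance.} In entry $i$, each of the evaluations at $\pm hs^t$ has weight $B_{it}/h^2$, and the evaluation at $0$ has weight $-2(B\one)_i/h^2$. By \eqref{eq:B},
\[
\frac{Nh^4}{\sigma^2}\Var d_i\leq N\left(\frac2{k\nu}+\frac4{n^2\mu^2}\right)
\leq16\left(1+\frac\epsilon3\right)\left(1+\frac1{2k}\right)+\frac{36N}{n^2}.
\]
Since $k\geq n$ and $N=n^{1+o(1)}$, the right side is at most $16(1+\epsilon)$ for large $n$.
\end{proof}

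Repeating the whole sample set and averaging leaves $N\Var d_i$ unchanged, so the same efficiency is available for larger budgets. By Lemma \ref{lem:lower}, a consistent lonely formula in the same box needs at least $n/(4+4\epsilon)$ times as many evaluations to match this variance.

\section{When lonely matrices should be used}\label{sec:minimax}
So far the box was fixed and the formulae were linear. A fair comparison should also let each method choose its own step length, since moving many coordinates may increase the truncation error. We now remove both restrictions.

For $2\leq q\leq\infty$, let $\F_q(L)$ be the set of $f\in\mathcal C^4(\R^n)$ such that
\[
\left\|D^3(\nabla f)(x)[u,v,w]\right\|_q\leq L\|u\|_q\|v\|_q\|w\|_q\qquad\text{for all }x,u,v,w .
\]
The Hessian at $x^0$ is unrestricted. For $q=2$, the number $L$ is a Lipschitz constant of $\nabla^3f$, as in \cite{JB}. For $q=\infty$ it suffices that $\sum_{j,l,m}|\partial_i\partial_j\partial_l\partial_mf|\leq L$ for each $i$. This holds with $L$ independent of $n$ for partially separable functions whose elements have bounded size, overlap and fourth derivatives. For instance, the chained Rosenbrock function $\sum_{i<n}\big((1-x_i)^2+100(x_{i+1}-x_i^2)^2\big)$ belongs to $\F_\infty(2400)$ for every $n$.

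\begin{df}[Risk]
A \emph{method} makes at most $N$ evaluations and returns estimates $d_1,\dots,d_n$. The points and the estimates may depend measurably on earlier values and on random choices. The method is \emph{lonely} if all its points lie on the coordinate axes through $x^0$. Its \emph{risk} is
\[
\sup_{f\in\F_q(L)}\ \max_i\ \E\big(d_i-\partial_i^2f(x^0)\big)^2 .
\]
\end{df}

\begin{thm}[Minimax error]\label{thm:minimax}
There is an absolute constant $C$, and for each $q\in[2,\infty]$ a constant $c_q>0$, such that the following holds for $n\geq2$, $L,\sigma>0$ and $N\geq ne^{C\sqrt{\log n}}$.
\begin{enumerate}[(i)]
\item For a suitable $h$, averaging repetitions of the CSHD over $h\Id_n$ has risk at most $L\sigma n^{1/2}/\sqrt N$.
\item There is a randomized, nonadaptive linear method with risk at most $40L\sigma n^{2/q}/\sqrt N$.
\item If the noise is Gaussian, every method has risk at least
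\[
c_qL\sigma\, n^{2/\max\{q,4\}}/\sqrt N,
\]
and every lonely method has risk at least $c_qL\sigma n^{1/2}/\sqrt N$.
\end{enumerate}
Thus, for Gaussian noise, lonely methods attain the minimax order if and only if $q\leq4$.
\end{thm}

\begin{proof}[Proof of (i)]
Use $m=\lfloor N/(2n+1)\rfloor\geq N/(6n)$ repetitions. Each entry has bias at most $Lh^2/12$ and variance $6\sigma^2/(mh^4)$. The risk is at most $L^2h^4/144+36n\sigma^2/(Nh^4)$, whose minimum over $h$ is $L\sigma\sqrt{n/N}$.
\end{proof}

\begin{proof}[Proof of (ii)]
\emph{The method.} Apply Lemma \ref{lem:behrend} with $R=4$ and with $2n$ in place of $n$. Take $C$ large enough that $N\geq2k$. Draw $a_1,\dots,a_n$ uniformly without replacement from the $2n$ integers of the lemma. Independently, draw $\varphi$ uniformly from the torus $(\R/2\pi\Z)^n$. Put
\[
\theta^t=\varphi+2\pi ta/k,\qquad x(\theta)=h(\cos\theta_1,\dots,\cos\theta_n),
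\]
and define
\[
d_i=\frac4{kh^2}\sum_{t=1}^k\cos(2\theta_i^t)\Big(\tilde f\big(x(\theta^t)\big)+\tilde f\big(-x(\theta^t)\big)\Big).
\]
Here each value is averaged over $m=\lfloor N/(2k)\rfloor\geq N/(4k)$ evaluations. Since $4a_i\not\equiv0\pmod k$, we have $\sum_t\cos^2(2\theta^t_i)=k/2$. Given $a$ and $\varphi$, the noise in $d_i$ therefore has mean zero and variance
\begin{equation}\label{eq:noise}
\frac{16\sigma^2}{mkh^4}\leq\frac{64\sigma^2}{Nh^4}.
\end{equation}
It remains to bound the error without noise.

\emph{Reduction to Fourier coefficients.} For a function $G$ on the torus, let
\[
Z(G)=\frac1k\sum_{t=1}^ke^{-2\ii\theta_i^t}G(\theta^t).
\]
For $r\in\Z^n$,
\begin{equation}\label{eq:alias}
Z\big(e^{\ii r^\top\theta}\big)=
\begin{cases}e^{\ii(r-2e_i)^\top\varphi}&\text{if }(r-2e_i)^\top a\equiv0\pmod k,\\0&\text{otherwise.}\end{cases}
\end{equation}
Let $H=\nabla^2f(0)$, and define the remainder $T$ by
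\[
\tfrac12\big(f(x)+f(-x)\big)=Q(x)+T(x),\qquad Q(x)=f(0)+\tfrac12x^\top Hx.
\]
Without noise, $d_i=8h^{-2}\re Z\big((Q+T)\circ x\big)$.

The frequencies of $Q\circ x$ are among $0$, $\pm2e_j$ and $\pm e_j\pm e_l$. For each such $r$, the vector $r-2e_i$ has at most three nonzero entries and $\ell_1$ norm at most $4$. By \eqref{eq:free}, only $r=2e_i$ contributes, and $Z(Q\circ x)=h^2H_{ii}/8$. Hence, with $G=T\circ x$,
\[
|d_i-H_{ii}|\leq8h^{-2}|Z(G)|.
\]
By \eqref{eq:alias} and Parseval's identity in $\varphi$,
\begin{equation}\label{eq:pars}
\E|Z(G)|^2=\sum_{r\in\Z^n}\pi_r|\widehat G(r)|^2,
\end{equation}
where $\pi_r$ is the probability that $(r-2e_i)^\top a\equiv0\pmod k$.

\emph{Bounds on the remainder.} Put $\rho=hn^{1/q}$, so that $\|x(\theta)\|_q\leq\rho$. Taylor's theorem for $\nabla f$ and for $\partial_i^2f$ gives, whenever $\|x\|_q\leq\rho$,
\begin{equation}\label{eq:rem}
\|\nabla T(x)\|_q\leq L\rho^3/6,\qquad|\partial_i^2T(x)|\leq L\rho^2/2 .
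\end{equation}

\emph{The term $r=2e_i$.} For a $\mathcal C^2$ function $g$ of one variable, two integrations by parts give
\[
\int_0^{2\pi}g(h\cos\theta)\cos2\theta\,d\theta=\frac{h^2}3\int_0^{2\pi}g''(h\cos\theta)\sin^4\theta\,d\theta .
\]
The function $G$ is even in $\theta_i$, and $\sin^4\theta$ has mean $3/8$. So \eqref{eq:rem} yields $|\widehat G(2e_i)|\leq h^2L\rho^2/16$.

\emph{The other terms.} We have $\pi_0=0$ by \eqref{eq:free}. Let $r\neq0,2e_i$, and choose $j$ such that the $j$th entry $b$ of $r-2e_i$ is nonzero. Given the other entries of $a$, the number $a_j$ is uniform on $n+1$ distinct residues. A congruence $ba_j\equiv c\pmod k$ has at most $|b|$ solutions modulo $k$. Therefore
\[
\pi_r\leq|b|/n\leq(\|r\|_\infty+2)/n\leq3\|r\|_2^2/n .
\]
The sum $\sum_r\|r\|_2^2|\widehat G(r)|^2$ is the mean of $\|\nabla G\|_2^2$ over the torus. By H\"older's inequality and \eqref{eq:rem},
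\[
\|\nabla G\|_2^2\leq h^2n^{1-2/q}\|\nabla T\|_q^2\leq nh^4L^2\rho^4/36 .
\]
So these terms contribute at most $h^4L^2\rho^4/12$ to \eqref{eq:pars}.

\emph{Conclusion.} Without noise, the mean squared error is at most $(1/4+16/3)L^2\rho^4\leq6L^2\rho^4$. Adding \eqref{eq:noise} bounds the risk by
\[
6L^2\rho^4+\frac{64\sigma^2n^{4/q}}{N\rho^4}.
\]
The minimum over $\rho$ is $2\sqrt{384}\,L\sigma n^{2/q}/\sqrt N$, and $2\sqrt{384}<40$.
\end{proof}

\begin{proof}[Proof of (iii)]
Let $X$ be $\R^n$ for general methods, and the union of the axes for lonely methods. Suppose that $g_1,\dots,g_n\in\F_q(A)$ satisfy $\partial_i^2g_i(0)=2$ and $\sum_ig_i^2\leq K$ on $X$. We first show that the risk is then at least
\begin{equation}\label{eq:lecam}
\frac{L\sigma}{4A}\sqrt{\frac n{KN}} .
\end{equation}
Define $\rho$ by $\rho^4=(A\sigma/L)\sqrt{n/(KN)}$, and put $f_i(x)=(L/A)\rho^4g_i(x/\rho)$. Then $f_i\in\F_q(L)$, and $\partial_i^2f_i(0)$ equals $\tau=2L\rho^2/A$.

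We may assume that the method makes exactly $N$ evaluations, at points $x^1,\dots,x^N$. Let $P_0$ and $P_i$ be the laws of its entire run for the functions $0$ and $f_i$. The chain rule for the Kullback--Leibler divergence gives
\[
\sum_{i=1}^n\mathrm{KL}(P_0\|P_i)=\frac1{2\sigma^2}\E_{P_0}\sum_{t=1}^N\sum_{i=1}^nf_i(x^t)^2\leq\frac{NL^2\rho^8K}{2\sigma^2A^2}=\frac n2 .
\]
For some $i$ the divergence is at most $1/2$. By Pinsker's inequality, $P_0$ and $P_i$ are then within $1/2$ in total variation. Hence $P_0(d_i\geq\tau/2)+P_i(d_i<\tau/2)\geq1/2$. For one of the two functions, the mean squared error of $d_i$ is at least $\tau^2/16$, which is \eqref{eq:lecam}.

We now choose the $g_i$. Fix a smooth $\psi:\R\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$.

First take $g_i(x)=x_i^2\psi(x_i^4)$. These functions lie in $\F_q(A)$ for every $q$, with an absolute constant $A$. At a point on the axes at most one of them is nonzero, so $K=1$ is admissible. This proves the bound for lonely methods. On $\R^n$ we may take $K=n$, which proves the general bound for $q=\infty$.

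For $q<\infty$, let $r=\max\{q,4\}$ and
\[
P(x)=\sum_j|x_j|^r,\qquad g_i(x)=x_i^2\psi(P(x)).
\]
The function $P$ is $\mathcal C^4$ because $r\geq4$. For $\|x\|_r\leq1$ and $1\le m\leq4$, H\"older's inequality gives
\[
|D^mP(x)[u^1,\dots,u^m]|\leq r^m\sum_j|x_j|^{r-m}|u^1_j|\cdots|u^m_j|\leq r^m\prod_{l=1}^m\|u^l\|_r .
\]
Outside this ball $g_i$ vanishes. The chain and product rules therefore give
\[
|D^4g_i(x)[u^1,\dots,u^4]|\leq A\prod_{l=1}^4\|u^l\|_r\qquad\text{for all }x,
\]
where $A$ depends only on $r$. Both $q$ and its conjugate exponent $q'$ are at most $r$. So we may bound one factor by its $\ell_{q'}$ norm and the other three by their $\ell_q$ norms. By duality, $g_i\in\F_q(A)$. Finally, $\sum_ig_i(x)^2\leq\|x\|_4^4\leq n^{1-4/r}$ on the ball. Taking $K=n^{1-4/r}$ in \eqref{eq:lecam} completes the proof.
\end{proof}

In terms of cost, let $V=L^2\sigma^2/\delta^4$ and let the noise be Gaussian. For small $\delta$, a root mean squared error $\delta$ in each entry requires order $nV$ evaluations on the axes. The optimal number has order $n^{4/\max\{q,4\}}V$, as soon as this quantity exceeds a threshold of size $n^{1+o(1)}$. For $q=\infty$ the saving is a factor of order $n$.

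\section{Smaller sample sets}\label{sec:small}
We now ask whether the factor $n^{o(1)}$ is needed. Call a linear formula a \emph{cosine formula} if its steps are
\[
v_i^t=h\cos(2\pi a_it/N),\qquad1\leq t\leq N,
\]
for some $a_1,\dots,a_n\in\{0,\dots,N-1\}$. Its weights are arbitrary. A set of integers is \emph{progression-free} if $x+y=2z$ has only the solutions $x=y=z$ in it.

We use the following theorem of Kelley and Meka \cite{KM}. There is an absolute constant $C_0$ such that every $n$-element subset of $\{0,\dots,N-1\}$ contains at least $N^2\exp(-C_0\log^{12}(2N/n))$ solutions of $x+y=2z$, trivial solutions included.

\begin{prop}\label{prop:roth}
\leavevmode
\begin{enumerate}[(i)]
\item If $\{1,\dots,M\}$ has a progression-free subset of size $n$, then there is a consistent cosine formula with $N=8M+1$ and $\Var d_i=32\sigma^2/(Nh^4)$ for all $i$.
\item Every consistent cosine formula satisfies
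\[
\frac1n\sum_{i=1}^n\Var d_i\geq\frac{\sigma^2}{h^4}\exp\big(-C_0\log^{12}(2N/n)\big).
\]
\end{enumerate}
\end{prop}
\begin{proof}
(i) Add $M$ to each element of the subset to obtain $a_i\in(M,2M]$. Put $w_{it}=8\cos(4\pi a_it/N)/(Nh^2)$. For a quadratic $f$ with Hessian $H$, the sequence $f(v^t)$ is a combination of the sequences $\cos(2\pi bt/N)$ with $b$ of the form $0$, $a_j$, $|a_j-a_l|$ or $a_j+a_l$. All these $b$ lie in $[0,N/2)$, so distinct ones give orthogonal sequences. The value $b=2a_i$ exceeds $2M$, so it arises only as $a_j+a_l$, and then $j=l=i$. Its coefficient is $h^2H_{ii}/4$. Both claims follow from $\sum_t\cos^2(4\pi a_it/N)=N/2$.

(ii) By scaling, assume $h=1$. The $a_i$ are distinct, since otherwise some $x_i^2-x_j^2$ would vanish on the sample set. Put $c_i(b)=\sum_tw_{it}\cos(2\pi bt/N)$. Consistency for the functions $1$, $x_i^2$ and $x_jx_l$ gives
\[
c_i(0)=0,\qquad c_i(2a_i)=4,\qquad c_i(a_j-a_l)=-c_i(a_j+a_l)\quad(j\neq l).
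\]
Let $T_i$ be the number of ordered pairs $(j,l)$ with $a_j+a_l=2a_i$. The $T_i-1$ pairs with $j\neq l$ have distinct differences $a_j-a_l\in(-N,N)$. So $c_i=-4$ on at least $(T_i-1)/2$ residues modulo $N$. Parseval's identity gives
\[
N\sum_tw_{it}^2\geq\sum_{b=0}^{N-1}c_i(b)^2\geq16+8(T_i-1)\geq8T_i .
\]
Sum over $i$, apply the Kelley--Meka theorem, and use $N\geq n$.
\end{proof}

By part (ii), a cosine formula with variances $\mathcal O(\sigma^2/(Nh^4))$ needs $N\geq n\exp(c(\log n)^{1/12})$ for some $c>0$ and all large $n$. The bound in part (ii) does not extend to all sample sets, as the next theorem shows.

\begin{thm}[Exponential decay of the variance]\label{thm:exp}
Let $d$ be an integer with $1\leq d\leq\log_2n$, and let $h>0$. There is a linear formula with $N\leq16(2d+1)n$ steps in $[-h,h]^n$ that is exact for all polynomials of degree at most three and in which every entry has variance
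\[
\frac{4\sigma^2}{(2d+1)h^4}\left(\frac{27}{32}\right)^d .
\]
\end{thm}
\begin{proof}
Cover the coordinates by at most $2n/2^d$ blocks of size $2^d$. Treat each block with the other coordinates held fixed, and take each estimate from one block. It then suffices to give a formula with $8(2d+1)2^d$ steps when $n=2^d$. Index the coordinates by $\alpha\in\{\pm1\}^d$.

\emph{A two-point identity.} Let $\lambda=2\sqrt2/3$. For a complex number $z$ with $|z|=1$, define $\theta\in(0,\pi)$ and $\gamma_+,\gamma_-$ by
\[
\cos\theta=\lambda\re z,\qquad\gamma_++\gamma_-=\frac z\lambda,\qquad\gamma_+-\gamma_-=\frac{1-z^2/2}{2\ii\sin\theta}.
\]
Since $z\re z=(1+z^2)/2$, we get
\begin{equation}\label{eq:gate}
\gamma_+e^{\ii\theta}+\gamma_-e^{-\ii\theta}=1+\frac{z^2}4,\qquad\gamma_+e^{-\ii\theta}+\gamma_-e^{\ii\theta}=\frac{3z^2}4 .
\end{equation}
Moreover, $|1-z^2/2|^2=9/4-2(\re z)^2=(9/4)\sin^2\theta$. Hence
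\begin{equation}\label{eq:norm}
|\gamma_+|^2+|\gamma_-|^2=\frac12\left(\frac98+\frac9{16}\right)=\frac{27}{32}.
\end{equation}

\emph{Complex directions.} For $\beta\in\{\pm1\}^d$, let $u=u(\beta,z)$ be the vector with entries $u_\alpha=\exp(\ii\theta\alpha^\top\beta/2)$. Put $\Gamma_\alpha(\beta,z)=\prod_{l=1}^d\gamma_{\alpha_l\beta_l}$. For a symmetric matrix $H$, the sum over $\beta$ factors:
\[
\sum_\beta\Gamma_\alpha(\beta,z)\,u^\top Hu=\sum_{\alpha',\alpha''}H_{\alpha'\alpha''}\prod_{l=1}^d\ \sum_{\eta=\pm1}\gamma_\eta e^{\ii\theta\eta\alpha_l(\alpha'_l+\alpha''_l)/2}.
\]
By \eqref{eq:gate}, the $l$th factor is $1+z^2/4$ if $\alpha'_l=\alpha''_l=\alpha_l$. Otherwise it is $z/\lambda$ or $3z^2/4$. So the right side is a polynomial in $z$ of degree at most $2d$, with constant term $H_{\alpha\alpha}$. Averaging over the $(2d+1)$th roots of unity gives
\begin{equation}\label{eq:complex}
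H_{\alpha\alpha}=\frac1{2d+1}\sum_{z^{2d+1}=1}\sum_\beta\Gamma_\alpha(\beta,z)\,u^\top Hu .
\end{equation}

\emph{Real steps.} Let $\omega=e^{\ii\pi/4}$. For $0\leq m\leq7$, the vector
\[
v^m=h\re(\omega^{-m}u)=\tfrac h2(\omega^{-m}u+\omega^m\bar u)
\]
lies in $[-h,h]^n$. Let $f$ have degree at most three, and let $H=\nabla^2f(0)$. Then $f(v^m)$ is a combination of the powers $\omega^{jm}$ with $|j|\leq3$, and the coefficient of $\omega^{-2m}$ is $h^2u^\top Hu/8$. Thus $u^\top Hu=h^{-2}\sum_{m=0}^7\ii^mf(v^m)$.

Substitute this into \eqref{eq:complex} and take real parts. The result is an exact formula with steps indexed by $(z,\beta,m)$ and weights
\[
\frac{\re\big(\ii^m\Gamma_\alpha(\beta,z)\big)}{(2d+1)h^2}.
\]
We have $\sum_m(\re\ii^m\Gamma)^2=4|\Gamma|^2$ for every complex $\Gamma$. By \eqref{eq:norm}, $\sum_\beta|\Gamma_\alpha(\beta,z)|^2=(27/32)^d$. Summing over $z$ gives the stated variance.
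\end{proof}

Taking $d=\lfloor\log_2n\rfloor$ gives variance $\mathcal O(n^{-0.245})\sigma^2/h^4$ from $\mathcal O(n\log n)$ evaluations. With that budget, a consistent lonely formula has average variance at least of order $\sigma^2/(h^4\log n)$.

\section{Numerical examples}\label{sec:ex}
The values in this section come from exact formulae rather than from simulation.

\begin{ex}
The regular minimal positive basis of $\R^2$ consists of three unit vectors $(\cos\theta_t,\sin\theta_t)$ whose angles differ by $2\pi/3$. The products $\cos^3\theta\sin\theta$ and $\cos\theta\sin^3\theta$ are combinations of $\sin2\theta$ and $\sin4\theta$, so they sum to zero over the three angles. Hence \eqref{eq:crit} holds, and the CSHD converges in exact arithmetic although the matrix is not lonely. This explains the small errors reported for this basis in \cite[Table 1]{JB}.
\end{ex}

\begin{ex}
The $n=2^d$ integers with $d$ ternary digits, all equal to $0$ or $1$, form a progression-free set. After adding $1$ to each, Proposition \ref{prop:roth}(i) applies with $M=(3^d+1)/2$. It gives a consistent formula with $N=4\cdot3^d+5$. By Lemma \ref{lem:lower}, any consistent lonely formula with the same $N$ and $h$ has at least $n/8$ times its average variance. Table \ref{tab} lists some cases.
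\end{ex}

\begin{table}[ht]
\caption{\textbf{Cosine formulae built from ternary digits}}\label{tab}
\centering
\begin{tabular}{|r|r|r|r|}
\hline
$n$&Evaluations $N$&Full quadratic model&Least variance ratio\\ \hline
$16$&$329$&$153$&$2$\\ \hline
$256$&$26\,249$&$33\,153$&$32$\\ \hline
$1024$&$236\,201$&$525\,825$&$128$\\ \hline
$4096$&$2\,125\,769$&$8\,394\,753$&$512$\\ \hline
\end{tabular}
\end{table}

The gain in variance appears in moderate dimension. The number of points falls below that of a full quadratic model only when $n$ is in the hundreds.

\section{Conclusion}\label{sec:conc}
With independent noise, the best sample set for the diagonal of a Hessian depends on the norm in which the function is smooth. In the setting of Theorem \ref{thm:minimax}, lonely matrices are optimal in order for $q\leq4$. For $q>4$ they lose a factor of order $n^{1-4/q}$ in the number of evaluations, and sample sets built from progression-free sets remove this loss. In a fixed box, such sets give the CSHD asymptotically the least variance of any consistent linear formula, using $n^{1+o(1)}$ points. These gains rely on averaging, and we make no claim for adversarial errors.

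We have not determined whether some consistent formula in a box reaches variance $\mathcal O(\sigma^2/(Nh^4))$ with $N=\mathcal O(n)$. By Proposition \ref{prop:roth}(i), a negative answer would imply Roth's theorem \cite{Roth} that progression-free sets have density tending to zero. Theorem \ref{thm:exp} shows that general sample sets can do better than cosine formulae, so the possibility of $n(\log n)^{\mathcal O(1)}$ points also deserves study.

\end{document}
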